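# Learning Sample-Path Convex Zero-Sum Markov Stackelberg Games under Realizability, from Gradients or a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Does convexity make zero-sum Markov Stackelberg games with continuous states and actions learnable? We show that the answer depends on whether transitions are convex along sample paths or only in distribution. Suppose a player's losses are bounded and convex, the coupling constraints are known and satisfy a matching convexity condition, and the transitions are convex along sample paths and keep a margin from the boundary of the state space. Suppose also that the player's equilibrium value function and policy are among $n$ given candidates with convex value functions. Using noisy gradients along the trajectories played, our algorithm has expected regret $O(\sqrt{K\log n})$ relative to the Stackelberg value over $K$ episodes, against any opponent. It needs no coverage, no Bellman completeness, and no convexity in policy parameters. When these conditions hold for both players, a simulator that accepts slightly perturbed inputs suffices to compute an approximate recursive Stackelberg equilibrium, with polynomially many samples per state, again logarithmic in $n$. If sample-path convexity is weakened to stochastic convexity, the number of queries required becomes exponential in the horizon.

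## 1 Introduction

Markov Stackelberg games model interactions in which one player moves first and thereby restricts what the other can do. Their applications, such as robust control and reach-avoid problems, have continuous and often high-dimensional state spaces, so equilibria must be learned within a class of functions. We ask when it is enough that this class contains the equilibrium.

A **zero-sum Markov Stackelberg game** [8] has a state space $\mathcal S\subset\mathbb R^d$ and action spaces $\mathcal A,\mathcal B\subset\mathbb R^m$. At state $s$, the leader chooses $a\in\mathcal A$. The follower sees $a$ and chooses $b\in\mathcal C(s,a)\subseteq\mathcal B$. We call such an $x=(s,a,b)$ a **feasible profile**. The leader pays the follower $r(x)\in[0,1]$. With probability $\gamma<1$, play continues from $F(x,\xi)$, where $\xi$ is fresh noise; otherwise the episode ends. We write $H=1/(1-\gamma)$ for the expected number of rounds, and $PV(x)=\mathbb E\,V(F(x,\xi))$. The value of the game solves

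$$V^*(s)=\min_{a\in\mathcal A}\ \max_{b\in\mathcal C(s,a)}Q^*(s,a,b),\qquad Q^*=r+\gamma PV^*. \tag{1}$$

Goktas, Prakash, and Greenwald [7] posed the problem of learning these games from noisy gradients along observed trajectories. Their guarantee assumes that the leader's worst-case loss is convex in its policy parameters. To secure this, they propose convex rewards, a concave correspondence $\mathcal C$, stochastically convex transitions, and bilinear policies.

These conditions do not give convexity in the parameters. Take $\mathcal S=\mathcal A=[-1,1]$, no follower, next state $a$, and $r=(1-s)/2$. If the initial state has mean $\bar s>0$, the policy $a=\omega s$ loses $H/2-\bar s/(2-2\gamma\omega)$, which is strictly concave in $\omega$ for $\gamma>0$.

Without convexity in the parameters, one faces a known obstacle. **Realizability**, the assumption that the function class contains the solution, does not suffice for sample-efficient learning, even with a simulator [17]. Guarantees for general classes therefore add conditions such as low Bellman rank or coverability [11, 12, 14]. Convex games need not have small coverability: already with next state $a/2$, $n$ policies can visit $n$ different states.

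**Contributions.** We show that convexity of the game can replace these conditions, provided it holds along sample paths. Our upper bounds assume known constraints, convex candidate value functions, and a margin between successor states and the boundary of $\mathcal S$ (Assumption 1).

1. With a stochastic first-order oracle, a player whose side of the game is sample-path convex attains regret $O(\sqrt{K\log n})$ against any opponent, for any realizable class of $n$ candidates (Theorem 1). Against a best-responding follower, the leader thus learns a Stackelberg policy with expected error $\varepsilon$ from $O(\varepsilon^{-2}\log n)$ trajectories. The constants are polynomial in $H$, the inverse margin, and the oracle's second moment.

2. When both sides are sample-path convex and realizable, self-play computes an approximate recursive Stackelberg equilibrium at any requested state (Theorem 2). It uses only samples from a simulator defined near the feasible profiles.

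3. Stochastic convexity is not enough. Under it, $2^{\Omega(H)}$ queries can be necessary although $d$ and $\log n$ are $O(H)$ (Theorem 3).

The main idea is to combine the candidates through a market. The actual state is split into one virtual state per candidate, so that all candidates agree on its marginal cost. A single gradient at the actual state then tests all $n$ candidates, including those whose own trajectories are never visited.

Our bounds count samples. Each round solves a convex program with at most $nd$ variables, which we treat as exact, so the running time is not logarithmic in $n$. Related work appears in Appendix A, and all proofs in Appendix B.

## 2 Preliminaries

**Notation.** We write $\Delta_n$ for the unit simplex, $[t]_+=\max\{t,0\}$, and $\|\cdot\|$ for the Euclidean norm. All maps and selections are Borel.

We assume that $\mathcal S,\mathcal A,\mathcal B$ are compact, $r$ is continuous, $P$ preserves continuity, and $\mathcal C$ is continuous with non-empty compact values. Then (1) has a unique continuous solution. Its minimizers $\pi^*_a(s)$ and maximizers $\pi^*_b(s,a)$, the latter defined for every $a$, form a **recursive Stackelberg equilibrium** [8].

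A policy is **$\varepsilon$-optimal** at $s$ if, starting from $s$, it guarantees its player the value $V^*(s)$ up to $\varepsilon$ against every opponent. Two feasible policies that are $\varepsilon/2$-optimal at every state form an $(\varepsilon,\varepsilon)$-recursive Stackelberg equilibrium in the sense of [7].

**Mathematical Concepts.** We need convexity in only some coordinates. Split the coordinates of $(s,a,b)$ into **active** and **passive** ones. A **slice** of a set consists of its points with given passive coordinates. Convex combinations are taken within slices, and interiors, gradients, and subgradients refer to the active coordinates. A state $s$ is **$\rho$-interior** if $s+\rho(s'-s'')\in\mathcal S$ for all $s',s''$ in its slice.

The correspondence $\mathcal C$ is **concave** if, whenever $(s,a)=\sum_i\theta_i(s_i,a_i)$ with $\theta\in\Delta_n$, every $b\in\mathcal C(s,a)$ can be written as $\sum_i\theta_ib_i$ with $b_i\in\mathcal C(s_i,a_i)$ in the slice of $b$. Examples are constant correspondences and $\mathcal C=\mu(s,a)+\nu(s,a)\mathcal C_0$, where $\mu$ is affine, $\nu\ge0$ is convex, and $\mathcal C_0$ is a convex set containing $0$.

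The transitions are **stochastically convex** [1, 7] if $PV$ is convex for every continuous convex $V$.

## 3 Learning with Coupled Constraints

We call one player the **learner** and the other the **opponent**. If the learner is the follower, we replace $r$ by $1-r$ and $V^*$ by $H-V^*$, so the learner always minimizes. The learner knows $\mathcal S,\mathcal A,\mathcal C,\gamma$, and the constants in the assumptions below. It need not know $r$, $F$, or the law of $\xi$.

**Sample-Path Convex Games.** For the leader with all coordinates active, the conditions on $r$ and $\mathcal C$ below are those of [7]. The main change is part 3.

**Assumption 1** (Sample-path convexity). *There is a splitting in which the learner's action is active and the following hold.*

1. *(Losses) The slices of $\mathcal S$ are convex with non-empty interior. The maps $r$ and $F$ are defined on a set $\mathcal X$ that contains all feasible profiles and has convex slices. On each slice, $r$ is convex with values in $[0,1]$.*
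2. *(Coupling) If the learner leads, $\mathcal A$ is convex and $\mathcal C$ is concave. If the learner follows, $a$ is passive and the feasible profiles in each slice form a convex set.*
3. *(Transitions) For every $\xi$, the passive coordinates of $F(x,\xi)$ depend only on the passive coordinates of $x$. Its active coordinates are affine on slices, except for a possibly empty set of **monotone** coordinates, which need only be convex. Each slice of $\mathcal S$ is the product of a box in the monotone coordinates and a convex set in the others.*
4. *(Margin) For some $\rho>0$, every successor $F(x,\xi)$ with $x\in\mathcal X$ is $\rho$-interior.*

Part 3 allows linear systems with unknown, unobserved random coefficients. It also allows nonlinear updates such as $[s+a-\xi]_+$, and arbitrary dynamics in the passive coordinates. For a game with at most $T$ rounds and bounded displacements, a margin of order $1/T$ is obtained by making time a passive coordinate and letting the slices grow linearly.

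A **candidate** is a pair $(V_i,\pi_i)$. Here $\pi_i$ is a feasible policy for the learner, and $V_i:\mathcal S\to[0,H]$ is continuous and convex on slices and non-decreasing in the monotone coordinates. Put $Q_i=r+\gamma PV_i$, and define the candidate's **Bellman excess** as

$$e_i=\sup\big\{[Q_i(x)-V_i(s)]_+:\ x=(s,a,b)\text{ is feasible and the learner follows }\pi_i\big\}.$$

The learner is given $n\ge2$ candidates. The class is **realizable** if one of them consists of $V^*$ and the learner's equilibrium policy. That candidate has $e_i=0$.

Convex candidates are the natural choice. When no coordinate is monotone, parts 1–3 make the Bellman operator preserve convexity on slices, so $V^*$ is convex on slices.

**Computation.** Fix weights $\theta\in\Delta_n$ with positive entries. We combine the candidates by infimal convolution:

$$V_\theta(s)=\min\Big\{\sum_i\theta_iV_i(s_i):\ s_i\text{ in the slice of }s,\ \ \sum_i\theta_is_i=s\Big\}. \tag{2}$$

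For each $\rho$-interior $s$, fix a minimizer $(s_i(s))_i$, the **virtual states**, and a subgradient $p(s)\in\partial V_\theta(s)$, the **price**. At this price, candidate $i$ demands $s_i(s)$, and the market clears (Lemma 1).

Our oracle estimates the gradient of $r+\gamma PV_\theta$ at the profile just played. To allow for kinks, we state it in terms of

$$\Lambda_x(x')=r(x')+\gamma\,\mathbb E\big\langle p(F(x,\xi)),\,F(x',\xi)-F(x,\xi)\big\rangle .$$

Under Assumption 1, $\Lambda_x$ is convex on the slice of $x$. At interior points $x$ where $r+\gamma PV_\theta$ is differentiable, its gradient is a subgradient of $\Lambda_x$ at $x$ (Lemma 2).

**Assumption 2** (Stochastic oracle). *After each played profile $x$, the learner receives a vector $g$. Conditionally on the history up to $x$, the mean of $g$ is a subgradient of $\Lambda_x$ at $x$, and $\mathbb E\sup_{x'}\langle g,x'-x\rangle^2\le G^2$. The supremum is over feasible profiles in the slice of $x$.*

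The vector $g$ may be correlated with the next state $s'$. Let $\chi$ indicate that play continues. When the derivatives exist, the two usual estimators are

$$g=\nabla r(x)+\chi\,\nabla_xF(x,\xi)^\top p(s')\qquad\text{and}\qquad g=\nabla r(x)+\chi\,V_\theta(s')\,\nabla_x\log f(s'\mid x).$$

The second applies when transitions have a smooth density $f$, and it uses the kind of access assumed in [7]. In either one, the derivatives may be replaced by conditionally unbiased estimates.

**Algorithm 1** (Market-Clearing Exponential Weights). Start with uniform $\theta$. In each episode $k=1,\dots,K$:

1. In each round $t$, at state $s_t$:
   - Compute the virtual states $s_{i,t}=s_i(s_t)$ and the price $p_t=p(s_t)$.
   - *If leading:* set $a_{i,t}=\pi_i(s_{i,t})$ and play $a_t=\sum_i\theta_ia_{i,t}$. Observe $b_t$, and write it as $\sum_i\theta_ib_{i,t}$ with $b_{i,t}\in\mathcal C(s_{i,t},a_{i,t})$.
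   - *If following:* observe $a_t$, set $a_{i,t}=a_t$ and $b_{i,t}=\pi_i(s_{i,t},a_t)$, and play $b_t=\sum_i\theta_ib_{i,t}$.
   - Let $x_{i,t}=(s_{i,t},a_{i,t},b_{i,t})$. Receive $g_t$ and record
   $$\ell_{i,t}=\langle g_t,\,x_{i,t}-x_t\rangle-\langle p_t,\,s_{i,t}-s_t\rangle .$$
2. When the episode ends, set $\ell^k_i=\sum_t\ell_{i,t}$, multiply each $\theta_i$ by $e^{-\eta\ell_i^k}$, and normalize.

The algorithm needs no exploration bonus and no Lagrange multipliers for the coupling constraints.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Put $M=2H(G+H/\rho)$ and $\eta=M^{-1}\sqrt{2\log n/K}$. Let $R_k$ be the learner's total loss in episode $k$. For every opponent and all adaptively chosen $\rho$-interior initial states $s_0^k$, Algorithm 1 plays only feasible actions, and for every candidate $i$,*

$$\mathbb E\sum_{k=1}^K\big(R_k-V_i(s_0^k)\big)\le M\sqrt{2K\log n}+KHe_i .$$

*In particular, if the class is realizable, the expected regret relative to $V^*$ is at most $M\sqrt{2K\log n}$.*

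Within an episode the policy is stationary and deterministic, so the leader can announce it. This yields a guarantee for approximately realizable classes of action-value functions. Let $q^*(s,a)=\max_{b\in\mathcal C(s,a)}Q^*(s,a,b)$.

**Corollary 1.** *Let Assumptions 1 and 2 hold for the leader. Let $q_1,\dots,q_n:\mathcal S\times\mathcal A\to[0,H]$ be continuous, convex on slices, and non-decreasing in the monotone coordinates, with $\min_i\|q_i-q^*\|_\infty\le\alpha$. Run Algorithm 1 on the candidates $V_i=\min_aq_i$, $\pi_i\in\arg\min_aq_i$ for $K\ge2M^2\varepsilon^{-2}\log n$ episodes. Suppose the initial states are drawn from a fixed distribution on $\rho$-interior states, and the follower plays a $\delta$-best response to each announced policy. Then the policy of a uniformly random episode has expected worst-case loss at most $\mathbb E V^*(s_0)+\varepsilon+\delta+3H\alpha$.*

For example, suppose $q^*$ lies in a family of such functions that is $L$-Lipschitz, in the supremum norm, in a parameter from the unit ball of $\mathbb R^j$. A net with $\alpha=\varepsilon/H$ has $\log n=O(j\log(2+LH/\varepsilon))$. The dependence on the parameter can be non-convex, as it is for input-convex neural networks.

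## 4 Self-Play in Convex-Concave Games

We now remove both the gradient oracle and the best-responding follower. Call a game **sample-path convex-concave** if Assumption 1 holds for each player, with its own splitting and a common $\mathcal X$ and $\rho$.

The basic example has each player steer its own state, with $r$ convex in the leader's state and action and concave in the follower's. Single-agent problems satisfying Assumption 1 are also included.

**Assumption 3** (Simulator). *Let $N$ be the number of coordinates that are active for at least one player. For some $\sigma_0>0$, the set $\mathcal X$ contains every point obtained by changing these coordinates of a feasible profile by at most $\sigma_0$ each. Given $x\in\mathcal X$, a simulator returns a fresh sample of $F(x,\xi)$ and a number $\hat r\in[0,1]$ with mean $r(x)$.*

The simulator neither reveals $\xi$ nor allows it to be reused. Let $D$ be the diameter of the set of feasible profiles.

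**Theorem 2.** *Consider a sample-path convex-concave game satisfying Assumption 3, in which each player has a realizable class of $n$ candidates. For every $\varepsilon\in(0,1]$, there are randomized procedures that compute a leader's action from $s$ and a feasible follower's action from $(s,a)$. Each uses both classes and makes*

$$O\!\left(\Big(\frac{H^{13}ND^2}{\sigma_0^2\,\varepsilon^4}+\frac{H^7}{\rho^2\varepsilon^2}\Big)\log n\right)$$

*simulator calls in expectation. The policies that run these procedures afresh at each visited state are $\varepsilon/2$-optimal at every state. They therefore form an $(\varepsilon,\varepsilon)$-recursive Stackelberg equilibrium.*

Each procedure lets two copies of Algorithm 1 play each other from the requested state, and returns the first move of a random episode. We have not optimized the exponents.

## 5 Lower Bounds

With all coordinates active and none monotone, part 3 of Assumption 1 implies stochastic convexity. Our guarantees fail under that weaker condition.

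**Theorem 3.** *For every integer $H\ge2$, there are $2^H$ games with no follower, $\mathcal A=[0,1]$, $d=12(H+1)$, and a common initial state, with the following properties.*

1. *They share a continuous, stochastically convex transition kernel. With all coordinates active, they satisfy parts 1, 2, and 4 of Assumption 1 with $\rho=1/(81H)$, and Assumption 3 with $\sigma_0=1/(40H\sqrt d)$.*
2. *One class of $2^H$ candidates is realizable for all of them.*
3. *Suppose an algorithm knows the kernel and the class, and can query $r$ and its subgradients exactly anywhere in $\mathcal X$. If it makes fewer than $2^{H-1}$ queries before and during an episode, then in one of the games its expected loss exceeds the value by at least $1/27$.*

The construction hides a binary tree in the spread of a mean-zero kernel. Stochastic convexity asks only that this spread be convex, and that leaves room for the whole tree.

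One-round games show that three other features of our results are necessary.

**Proposition 1.** *There are families of games with $\gamma=0$, each satisfying Assumption 1 for the leader and having a realizable class with one candidate per game, such that:*

1. *(Rate) For $n\ge16$ and $\varepsilon\le1/4$, there are $n$ games and an oracle with $G=2$ for which reaching expected error $\varepsilon$ from the oracle's outputs takes at least $\log n/(16\varepsilon^2)$ episodes.*
2. *(Gradients) There are $2^j$ convex-concave games with $m=12j$, and a follower, such that a leader who sees only exact losses and actions has worst-case expected regret at least $K/80$ for all $K\le2^{j-1}$.*
3. *(Follower's concavity) There are $2^{j+1}$ games with $m=12j$ in which any leader's action computed from $2^{j-1}$ exact first-order queries has worst-case expected error at least $1/4$.*

We leave open whether, with a single agent, Assumption 1 and realizability suffice when there are neither gradients nor a simulator.

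## 6 Application: Reach-Avoid Problems

As in [7], let an antagonist lead and a protagonist follow. The antagonist has a state $z$ whose dynamics depend arbitrarily on $(z,a,\xi)$. It may, for instance, be a Dubins car.

The protagonist has a state $w$ in a convex body $\mathcal W$ of diameter $D_{\mathcal W}$, and moves to $A_\xi w+B_\xi b+c_\xi$. The law of these coefficients is unknown. For a non-empty closed convex target $\mathcal T\subseteq\mathcal W$, its reward is $1-\operatorname{dist}(w,\mathcal T)^2/D_{\mathcal W}^2$. Safety is expressed by known constraints $h(z,a,w,b)\ge0$ on a convex action space.

**Corollary 2.** *Suppose $h$ is concave in $(w,b)$, a feasible move always exists, and feasible moves lead to $\rho$-interior states. Given a realizable class, an oracle satisfying Assumption 2, and $\rho$-interior initial states, Algorithm 1 never violates the constraints. Against every antagonist, the protagonist's expected total reward over $K$ episodes is at least $\mathbb E\sum_kV^*(s_0^k)-M\sqrt{2K\log n}$.*

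The antagonist's strategy may depend on $w$ in any way. The constraints can keep the protagonist behind a hyperplane determined by the antagonist's state and move. They cannot describe the complement of a ball, which is not convex, and $V^*$ is the value of the game with the convex constraints.

## Appendix A: Related Work

Goktas and Greenwald [6] study one-shot min-max games with coupled constraints. Goktas, Zhao, and Greenwald [8] introduce the Markov version and analyze value iteration. The learning problem and the reach-avoid formulation come from [7]. Unlike that paper, we assume the constraints are known. The convex Markov games of [5] are convex in occupancy measures, which is a different property.

For general function classes, Jiang et al. [11] assume low Bellman rank. Jin, Liu, and Yu [12] treat zero-sum games under a Bellman-eluder condition. The closest realizability result is that of Mhammedi, Foster, and Rakhlin [14], who use a local simulator and pay polynomially for coverability. We have no such factor, but we need convexity, and our simulator must accept perturbed inputs. Computing actions on demand follows Kearns, Mansour, and Ng [13], whose cost is exponential in the horizon. Dong, Yang, and Ma [3] also avoid optimism; they use a class of models and obtain local optimality in deterministic systems.

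The closest algorithm is Xu's counterfactual tracking [18], which attains regret $O(\sqrt{T\log n})$ over $T$ rounds against $n$ policies by averaging the trajectories they would have produced. It needs no value functions, but it must compute those trajectories. That is not possible here, because the dynamics are unknown and the noise is hidden. We instead split the state anew in each round and use prices to account for the discrepancy.

Several ingredients are classical. Sample-path notions of convexity are due to [15, 16]. Splitting a state and averaging the associated controls goes back to vertex control [9], and infimal convolution underlies composite Lyapunov functions [10]. Lemma 3 resembles Mangasarian's sufficiency argument [19], with the price as costate. We also use exponential weights [2], one-point gradient estimates [4], and the hidden-leaf tree of [13]. To our knowledge, the scoring rule of Algorithm 1 and the stochastically convex embedding of that tree are new.

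## Appendix B: Omitted Proofs

### B.1 Prices

**Lemma 1.** *Let $\theta$ have positive entries, and let $s$ be $\rho$-interior. Then virtual states $s_i$ and a price $p$ exist, and:*

1. *$|\langle p,s'-s''\rangle|\le H/\rho$ for all $s',s''$ in the slice of $s$;*
2. *$V_i(s')\ge V_i(s_i)+\langle p,s'-s_i\rangle$ for all $i$ and all $s'$ in that slice;*
3. *$p$ is non-negative in the monotone coordinates.*

*Proof.* The minimum in (2) exists by compactness. On the slice, $V_\theta$ is a partial minimum of a convex function, so it is convex. It therefore has a subgradient at the interior point $s$. Since $V_\theta$ takes values in $[0,H]$,

$$\rho\langle p,s'-s''\rangle\le V_\theta(s+\rho(s'-s''))-V_\theta(s)\le H .$$

Exchanging $s'$ and $s''$ gives claim 1.

For claim 2, replace $s_i$ by $s'$ in (2). This gives

$$\theta_i\langle p,s'-s_i\rangle\le V_\theta(s+\theta_i(s'-s_i))-V_\theta(s)\le\theta_i\big(V_i(s')-V_i(s_i)\big),$$

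and we divide by $\theta_i$.

For claim 3, fix a monotone coordinate. Since $s$ is interior, some $s_i$ lies strictly above the lower end of the box in that coordinate. Lower it slightly to obtain $s'$. Then $V_i(s')\le V_i(s_i)$, so claim 2 forces that coordinate of $p$ to be non-negative. ∎

**Lemma 2.** *The function $\Lambda_x$ is convex on the slice of $x$. If $x$ is interior to that slice and $\psi=r+\gamma PV_\theta$ is differentiable at $x$, then $\nabla\psi(x)$ is a subgradient of $\Lambda_x$ at $x$.*

*Proof.* For $x'$ in the slice of $x$, the states $F(x',\xi)$ and $F(x,\xi)$ share a slice. By Lemma 1 and part 3 of Assumption 1, the integrand defining $\Lambda_x$ is bounded and convex in $x'$. Hence $\Lambda_x$ is convex.

Prices are subgradients of $V_\theta$, so $\Lambda_x(x')-\Lambda_x(x)\le\psi(x')-\psi(x)$. At an interior $x$, the function $\Lambda_x$ has a subgradient. By this inequality it is also a subgradient of $\psi$, so it equals $\nabla\psi(x)$. ∎

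### B.2 The Regret Bound

For use in Theorem 2, the next two lemmas allow round $0$ of Algorithm 1 to be modified. In a **modified start**, we set $s_{i,0}=s_0$ and $p_0=0$. The $x_{i,0}$ may then be any feasible profiles in the slice of $x_0$, chosen before that round's noise, with $\sum_i\theta_ix_{i,0}=x_0$. The state $s_0$ need not be interior.

**Lemma 3.** *Fix an episode with total loss $R$, and condition on its weights, its initial state, and all earlier play. For every $i$,*

$$\mathbb E\Big[R+\sum_t\ell_{i,t}\Big]\le\mathbb E\big[Q_i(x_{i,0})-\langle p_0,s_{i,0}-s_0\rangle\big]+(H-1)e_i .$$

*Proof.* For $\rho$-interior $s$, define the bounded function

$$U_i(s)=V_i(s_i(s))+\langle p(s),\,s-s_i(s)\rangle .$$

Consider round $t$, and write $s'=F(x_t,\xi)$. The state $F(x_{i,t},\xi)$ lies in the slice of $s'$. Claim 2 of Lemma 1, applied at $s'$, gives

$$V_i(F(x_{i,t},\xi))\ge U_i(s')+\big\langle p(s'),\,F(x_{i,t},\xi)-F(x_t,\xi)\big\rangle .$$

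Average over $\xi$, multiply by $\gamma$, and add $r(x_{i,t})$. Let $\mathbb E_t$ condition on the history up to $x_t$. By Assumption 2 and $\Lambda_{x_t}(x_t)=r(x_t)$,

$$Q_i(x_{i,t})\ge\gamma PU_i(x_t)+\Lambda_{x_t}(x_{i,t})\ge\gamma PU_i(x_t)+r(x_t)+\langle\mathbb E_tg_t,\,x_{i,t}-x_t\rangle .$$

Put $Z_t=Q_i(x_{i,t})-\langle p_t,s_{i,t}-s_t\rangle$. We have shown that

$$Z_t\ge r(x_t)+\mathbb E_t\ell_{i,t}+\gamma PU_i(x_t). \tag{3}$$

For $t\ge1$, the profile $x_{i,t}$ is feasible and the learner follows $\pi_i$ in it. Hence $Q_i(x_{i,t})\le V_i(s_{i,t})+e_i$, which says

$$Z_t\le U_i(s_t)+e_i. \tag{4}$$

Let $\chi_t$ indicate that round $t$ is played. Then $\mathbb E\chi_t=\gamma^t$, and $\mathbb E[\chi_t\gamma PU_i(x_t)]=\mathbb E[\chi_{t+1}U_i(s_{t+1})]$. Combining (3) with (4) at round $t+1$ gives

$$\mathbb E[\chi_t(r(x_t)+\ell_{i,t})]\le\mathbb E[\chi_tZ_t]-\mathbb E[\chi_{t+1}Z_{t+1}]+\gamma^{t+1}e_i .$$

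The $Z_t$ are uniformly bounded, so summing over $t\ge0$ proves the lemma. ∎

**Lemma 4.** *For every $i$, $\ -\mathbb E\sum_{k=1}^K\ell_i^k\le M\sqrt{2K\log n}$.*

*Proof.* In every round, $\sum_i\theta_ix_{i,t}=x_t$. Hence $\sum_i\theta_i\ell_i^k=0$ for the weights of episode $k$. Hoeffding's lemma then gives $\sum_i\theta_ie^{-\eta\ell_i^k}\le\exp(\eta^2\|\ell^k\|_\infty^2/2)$.

The product of the left-hand sides over all episodes equals $\frac1n\sum_i\exp(-\eta\sum_k\ell^k_i)$. Keeping one term and taking logarithms,

$$-\sum_k\ell_i^k\le\frac{\log n}{\eta}+\frac\eta2\sum_k\|\ell^k\|_\infty^2 .$$

By Assumption 2, Lemma 1, and Minkowski's inequality,

$$\big(\mathbb E\|\ell^k\|_\infty^2\big)^{1/2}\le\sum_{t\ge0}\gamma^{t/2}(G+H/\rho)\le M .$$

Take expectations and substitute $\eta$. ∎

**Proof of Theorem 1.** By part 2 of Assumption 1, the played actions are feasible and the required decompositions exist. With the unmodified start, (4) also holds at $t=0$. Claim 2 of Lemma 1 gives $U_i(s_0)\le V_i(s_0)$. Lemma 3 therefore yields

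$$\mathbb E[R_k-V_i(s_0^k)]\le-\mathbb E\ell_i^k+He_i .$$

Sum over $k$ and apply Lemma 4. ∎

**Proof of Corollary 1.** Minimizing over $a$ preserves continuity, convexity, and monotonicity, so the pairs $(V_i,\pi_i)$ are candidates. Take $i$ with $\|q_i-q^*\|_\infty\le\alpha$. Then $\|V_i-V^*\|_\infty\le\alpha$. For every feasible $x=(s,\pi_i(s),b)$,

$$Q_i(x)\le Q^*(x)+\alpha\le q^*(s,\pi_i(s))+\alpha\le V_i(s)+2\alpha .$$

Thus $e_i\le2\alpha$. By Theorem 1, the average expected loss is at most $\mathbb EV^*(s_0)+\alpha+\varepsilon+2H\alpha$. Each policy's worst-case loss exceeds its loss against the $\delta$-best response by at most $\delta$. ∎

**Proof of Corollary 2.** Make $(w,b)$ active and $(z,a)$ passive, and let $\mathcal X$ be the set of feasible profiles. Its slices are convex because $h$ is concave in $(w,b)$. The follower's loss $\operatorname{dist}(w,\mathcal T)^2/D_{\mathcal W}^2$ is convex, and its dynamics are affine for each $\xi$. So Assumption 1 holds for the follower, and Theorem 1 applies. ∎

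### B.3 Proof of Theorem 2

**Smoothing.** Put $\sigma=\varepsilon\sigma_0/(16H^3)$. Let $\zeta$ have density $\varphi(u)=\prod_{j=1}^N\cos^2(\pi u_j/2)$ on $[-1,1]^N$, in the $N$ coordinates of Assumption 3. Extended by zero, $\varphi$ is continuously differentiable, and $\mathbb E\|\nabla\log\varphi(\zeta)\|^2=\pi^2N$.

The **smoothed game** has the same feasible profiles, reward $\mathbb E\,r(x+\sigma\zeta)$, and transition $F(x+\sigma\zeta,\xi)$. Its domain is $\{x:x+\sigma[-1,1]^N\subseteq\mathcal X\}$. This set has convex slices, and every feasible profile is interior to its slice. Translation and averaging preserve parts 1–4 of Assumption 1, so the smoothed game satisfies it for both players.

**An oracle.** One simulator call at $x+\sigma\zeta$ returns $(\hat r,s')$ and implements one smoothed round. The leader uses the active coordinates of

$$g=-\sigma^{-1}\big(\hat r+\gamma V_\theta(s')\big)\nabla\log\varphi(\zeta).$$

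The follower uses the same formula with $1-\hat r$ and its own $V_\theta$.

The function $x\mapsto\mathbb E(r+\gamma PV_\theta)(x+\sigma\zeta)$ is the convolution of a bounded function with a $C^1$ density. It is therefore differentiable at feasible profiles, with gradient $\mathbb Eg$. By Lemma 2, Assumption 2 holds in the smoothed game with $G=\pi HD\sqrt N/\sigma$.

**Smoothing error.** Below, $V^*$ and $Q^*$ refer to the original game. By realizability and Assumption 1, $Q^*$ is convex on the leader's slices and concave on the follower's. It takes values in $[0,H]$.

A convex or concave function from $[-\sigma_0,\sigma_0]$ to $[0,H]$ changes by at most $H\sigma/\sigma_0$ between $0$ and $\sigma$. Perturb the leader's active coordinates first, and then the remaining ones. For every feasible $x$, this gives

$$|Q^*(x+\sigma\zeta)-Q^*(x)|\le\tau:=2H\sigma/\sigma_0 .$$

Hence smoothing changes the function $Q_i$ of each equilibrium candidate by at most $\tau$. Its Bellman excess in the smoothed game is also at most $\tau$.

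Set $K=\lceil128H^2M^2\varepsilon^{-2}\log n\rceil$. Then

$$\kappa:=H\tau+M\sqrt{2\log n/K}\le\frac{\varepsilon}{4H}.$$

**The leader's action at $s$.** Let both players run Algorithm 1 for $K$ smoothed episodes from $s$, with the modified start. In round $0$ each candidate acts at $s$ itself, and actions are averaged and decomposed as usual. Let $J$ be the expected payment per episode, averaged over the $K$ episodes. Let $(\hat a,\hat b)$ be the first moves of a uniformly random episode.

Apply Lemmas 3 and 4 to each player's equilibrium candidate. The leader's candidate plays $\pi^*_a(s)$, so $Q^*\le V^*(s)$ at its virtual initial profile. The follower's candidate best responds to the leader's actual first move. We obtain

$$J\le V^*(s)+\kappa,\qquad H-J\le H-\mathbb E\,q^*(s,\hat a)+\kappa .$$

Return $\hat a$. Adding the two inequalities gives

$$\mathbb E\,q^*(s,\hat a)\le V^*(s)+2\kappa. \tag{5}$$

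**The follower's action at $(s,a)$.** Repeat this construction with the leader's first move fixed to $a$. For the leader's candidates, set $x_{i,0}=x_0$. Lemmas 3 and 4 now give

$$J\le\mathbb E\,Q^*(s,a,\hat b)+\kappa,\qquad H-J\le H-q^*(s,a)+\kappa .$$

Return $\hat b$, which is feasible. It satisfies

$$\mathbb E\,Q^*(s,a,\hat b)\ge q^*(s,a)-2\kappa\ge V^*(s)-2\kappa. \tag{6}$$

**From actions to policies.** In the original game, any pair of strategies satisfies the telescoping identity

$$\mathbb ER-V^*(s_0)=\mathbb E\sum_t\chi_t\big(Q^*(x_t)-V^*(s_t)\big).$$

If the leader uses its procedure, (5) bounds this above by $2\kappa H\le\varepsilon/2$, whatever the follower does. If the follower uses its procedure, (6) bounds it below by $-\varepsilon/2$, whatever the leader does.

Each procedure makes $KH$ calls in expectation. Substituting $M$, $G$, and $\sigma$ gives the stated bound. ∎

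### B.4 Proofs of the Lower Bounds

For every $j\ge1$, there are $2^j$ unit vectors in $\mathbb R^{12j}$ whose pairwise inner products have absolute value at most $1/2$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability less than $4^je^{-12j/8}<1$.

For two such vectors and $\|s\|\le1.025$,

$$|\langle v,s\rangle|+|\langle v',s\rangle|\le\sqrt3\,\|s\|<1.8 .$$

So the **caps** $\{s:|\langle v,s\rangle|\ge0.9\}$ are pairwise disjoint within that ball.

**Proof of Theorem 3.** Assign such a vector $v_u\in\mathbb R^{12(H+1)}$ to each node $u$ of a complete binary tree of depth $H$. Put $\delta=1/(20H)$ and $\beta=H/(H+1)$. Let $\mathcal S$ be the ball of radius $1+\delta/2$, and let

$$\mathcal X=\{s:\|s\|\le1+\delta\}\times[-\delta,1+\delta].$$

The initial state is $v_{\mathrm{root}}$. Define the convex functions $c_u(s)=10(|\langle v_u,s\rangle|-1)$. For each internal node $u$, with children $u0$ and $u1$, set

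$$\lambda_{u1}(s,a)=\beta[a+c_u(s)]_+,\qquad\lambda_{u0}(s,a)=\beta[1-a+c_u(s)]_+ .$$

These weights vanish unless $|\langle v_u,s\rangle|>0.9-\delta/10$. Since $1.8-\delta/5>\sqrt3(1+\delta)$, at most one node has children with non-zero weights. As $c_u\le10\delta$, the weights sum to at most $\beta(1+20\delta)=1$.

For each non-root node $u$, the next state is $v_u$ or $-v_u$, each with probability $\lambda_u(s,a)/2$. With the remaining probability it is $0$. Thus

$$PV(s,a)=V(0)+\sum_u\lambda_u(s,a)\Big(\frac{V(v_u)+V(-v_u)}2-V(0)\Big).$$

If $V$ is convex, each bracket is non-negative. The weights are continuous and convex, so the kernel is continuous and stochastically convex. All successors have norm at most $1$, which gives a margin of $1/(80H+2)\ge1/(81H)$. The stated value $\sigma_0=\delta/(2\sqrt d)$ follows from the definition of $\mathcal X$.

For each leaf $u^*$, define a game by the loss

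$$r_{u^*}(s)=\beta\sum_{\text{leaves }u\ne u^*}[1+c_u(s)]_+ .$$

It is convex, and it takes values in $[0,1]$ because the caps are disjoint. Value iteration preserves continuity and convexity, so the equilibrium pairs of these games form the required class. This proves claims 1 and 2.

From $\pm v_u$ with $u$ internal, play moves to child $u1$ with probability $\beta a$, to child $u0$ with probability $\beta(1-a)$, and otherwise to $0$. Leaves lead to $0$, which is absorbing. Among reachable states, the loss is $\beta$ at leaves other than $u^*$, and zero elsewhere. Following the path to $u^*$ shows that the value is $0$. Under every strategy, the episode reaches a leaf with probability

$$(\beta\gamma)^H=\Big(\frac{H-1}{H+1}\Big)^H\ge\frac19 .$$

Run the algorithm on a reference game in which all leaves are penalized. Mark a leaf if a query falls in its cap or if the episode reaches it. At most $2^{H-1}$ leaves are marked.

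Draw $u^*$ uniformly and independently of this run. With conditional probability at least $1/2$, it is unmarked. In that case, the same randomness produces the same run in game $u^*$, because the two losses agree near every query. The expected loss, averaged over $u^*$, is therefore at least $\frac12\cdot\beta\cdot\frac19\ge\frac1{27}$. ∎

**Proof of Proposition 1.** All games have a single passive state.

*Claim 1.* Let $\mathcal A=\Delta_n$ and $r_i(a)=1/2-2\varepsilon a_i$, with no follower. The oracle returns independent signs, with mean $-2\varepsilon$ in coordinate $i$ and mean zero elsewhere. This gives $G=2$.

If the output $a$ has expected error at most $\varepsilon$, an index sampled from $a$ equals $i$ with probability at least $1/2$. Each oracle output has Kullback–Leibler divergence at most $4\varepsilon^2$ from uniform signs. Fano's inequality gives $\frac12\log n\le4K\varepsilon^2+\log2$, and $\log 2\le\frac14\log n$.

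*Claim 2.* Let both action spaces be the unit ball of $\mathbb R^{12j}$, with each player's own action active for it. For each of the $2^j$ vectors $v$, put

$$r_v(a,b)=\tfrac12+\tfrac14\big(\min\{\langle v,b\rangle,0.9\}-\langle v,a\rangle\big).$$

The value is $1/2-1/40$. Let the follower play $b=a$. The loss is then never below the value, and it equals $1/2$ unless $a$ is in the cap of $v$.

Run the leader with every loss reported as $1/2$. It enters at most $K$ caps, so it misses a uniformly random $v$ with probability at least $1/2$. On that event the same run occurs in game $v$, with regret $K/40$.

*Claim 3.* Let $\mathcal A=[0,1]$, and let $\mathcal B$ be the unit ball. For each $v$, take the two convex losses

$$[a+10(\langle v,b\rangle-1)]_+\qquad\text{and}\qquad[1-a+10(\langle v,b\rangle-1)]_+ .$$

Both games have value $0$, and both losses vanish outside the cap of $v$. Run the algorithm with all answers zero. It misses the cap of a uniformly random $v$ with probability at least $1/2$. On that event it returns the same $a$ in both games. Its errors are then $a$ and $1-a$, which average $1/2$. ∎
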